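# On the Capacity of Index Coding Problems with Consecutive Interference and Unequal Guard Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a single unicast index coding problem with guarded consecutive interference (SUICP(GCI)), $K$ messages lie on a cycle and each receiver has two bands of interference. One consists of $U\ge1$ messages beyond a guard of $m_1$ known messages. The other, on the opposite side, consists of $D\ge1$ messages beyond a guard of $m_2\ge m_1$ known messages. Vaddi and Rajan studied equal guards. We ask what happens when the guards differ, and prove that as $K\to\infty$ the broadcast rate tends to

$$
\beta^*=\begin{cases}\dfrac{\max(U,D)+2m_1+1}{m_1+1}, & D\le 2U+2m_1+1,\\[3mm] \dfrac{U+2m_1+1}{m_1+1}\cdot\dfrac{D+2m_2+1}{U+m_1+m_2+1}, & D>2U+2m_1+1.\end{cases}
$$

This value is a lower bound for every $K$ and all codes, linear or not. If $U\ne D$, vector linear codes over any finite field attain it for every $K$ above an explicit polynomial threshold. If $U=D\ge2$, it equals the broadcast rate exactly when $\gcd(K,D+m_1+m_2+1)\ge D+2m_1+1$. The second expression extends to a product formula for any number of bands, which we prove when the widths and guards grow fast enough and $K$ is large.

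## I. Introduction and Background

In a single unicast index coding problem (SUICP), a transmitter holds messages $x_0,\dots,x_{K-1}$, and receiver $R_k$ must recover $x_k$ from a common broadcast and the messages that it already knows [1]. The rate of a code is the broadcast length divided by the message length. The infimum of the rates of all codes is the broadcast rate $\beta$ [2], and $1/\beta$ is the capacity.

Write $[a:b]=\{a,\dots,b\}$. A *pattern* is a finite set $\mathcal I$ of nonzero integers. It defines the SUICP in which $R_k$ knows every message except $x_k$ and the interference $x_{k+j}$, $j\in\mathcal I$. Message subscripts are read modulo $K$, and the elements of $\mathcal I\cup\{0\}$ are assumed distinct modulo $K$. Such problems arise in topological interference management [3]. The SUICP(GCI) has the pattern

$$
\mathcal I=[-m_1-U:-m_1-1]\cup[m_2+1:m_2+D], \tag{1}
$$

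where $U,D\ge1$ and $K>U+D+m_1+m_2$. By reflection we take $0\le m_1\le m_2$. No order between $U$ and $D$ is assumed.

Maleki, Cadambe and Jafar [4] solved the problem with a single band, and the problem with $m_1=m_2=0$ as $K\to\infty$. Results for the latter at finite $K$ appear in [2], [5], [6]. The closest work is that of Vaddi and Rajan [7] on symmetric and consecutive interference, which is the case $m_1=m_2=m$, $U\le D$. They gave the lower bound $(D+2m+1)/(m+1)$ and codes that approach it as $K$ grows. Their codes meet it when $\gcd(K,D+2m+1)\ge U+2m+1$. Reddy and Karamchandani [8] considered side-information made of several runs of equal length, and bounded the rate of certain unions of these problems within a factor of two.

In [7] the wanted message is at the centre of the gap between the bands. We ask how the rate changes when it is moved off centre, a question that does not seem to have been studied. Earlier results give only coarse bounds, obtained by deleting a band or by turning part of the longer guard into interference. For $(U,D,m_1,m_2)=(2,15,1,4)$ they place the limiting rate between $4.8$ and $10.5$. The true value is $7.5$.

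### A. AIR matrices and linear codes

For all $g\ge r$, Vaddi and Rajan [9] constructed a $g\times r$ zero-one matrix in which any $r$ cyclically consecutive rows are independent over every field. It is called an AIR matrix. We write its rows as column vectors $a_i$, with $i$ read modulo $g$.

A *linear code* of rate $r/t$ for $\mathcal I$ consists of $r\times t$ matrices $V_k$ and $t\times r$ matrices $Z_k$, $k\in\mathbb Z$, such that

$$
Z_kV_k\text{ is invertible},\qquad Z_kV_{k+j}=0\quad(j\in\mathcal I).
$$

If the code has period $K$, the broadcast $\sum_{k=0}^{K-1}V_kx_k$ solves the SUICP. For $t=1$, a suitable $Z_k$ exists exactly when $V_k$ lies outside the span of the $V_{k+j}$, $j\in\mathcal I$.

Fix any finite field $\mathbb F$. A periodic code over its algebraic closure $\overline{\mathbb F}$ is defined over a finite extension of $\mathbb F$. Replacing each entry by its multiplication matrix gives a code of the same rate over $\mathbb F$. We may therefore construct codes over $\overline{\mathbb F}$.

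### B. Contributions

For the pattern (1), put

$$
n=U+2m_1+1,\qquad N=D+2m_2+1,\qquad L=U+m_1+m_2+1,
$$
$$
\nu=\max(U,D)+2m_1+1,\qquad p=\max(U,D)+m_1+m_2+1.
$$

Call the problem *narrow* if $D\le2U+2m_1+1$, and *wide* otherwise. Thus $(m_1+1)\beta^*$ equals $\nu$ in the narrow case and $nN/L$ in the wide case. We prove the following.

- For every $K$, we have $\beta^*\le\beta\le\beta^*K/(K-\delta)$, where $\delta=\max(U+m_1,D+m_2)$ (Theorems 1 and 2).
- If $U\ne D$, then $\beta=\beta^*$ for all $K\ge2p^3$ in the narrow case, and for all $K\ge2n^2N^3$ in the wide case (Theorem 3).
- If $U=D\ge2$, then $\beta=\beta^*$ if and only if $\gcd(K,p)\ge\nu$. Otherwise the excess has order $1/K$ (Theorem 4).
- For sufficiently wide and well separated bands $\pm[s_i:d_i]$, with arbitrary signs and large $K$, we have $\beta=\prod_i(s_i+d_i)/(s_i+d_{i-1})$, where $d_0=0$ (Theorem 5).

Section II contains the lower bound, and Section III gives explicit codes. Section IV treats the exact capacity at finite $K$. Section V proves the product formula, and Section VI lists what remains open.

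## II. Lower Bound on the Broadcast Rate of SUICP(GCI)

We use the entropy method of [2], together with the averaging over intervals used in [4] and [7]. The new step is Lemma 2, which bounds the cost of an interval conditionally on any interference common to its receivers. In this form the bound can be iterated.

Fix any code of rate $\theta$ for a pattern $\mathcal I$. Let the messages be independent uniform $t$-bit strings, and let $c$ be the broadcast. For $S\subseteq\mathbb Z$ define

$$
f(S)=\frac1{Kt}\sum_{k=0}^{K-1}H\big(c\mid x_i,\ i\notin (S+k)\bmod K\big),
$$

and write $f(E\mid S)=f(E\cup S)-f(S)$.

**Lemma 1.** The function $f$ is monotone and translation invariant, with $f(\emptyset)=0$ and $f\le\theta$. Moreover:

(a) $f(E\mid S)$ does not increase when $S$ is enlarged.

(b) $f(\{k\}\mid S)=1$ whenever $S\subseteq k+\mathcal I$.

(c) For every $S$, the function $j\mapsto f(S+[0:j])$ is concave on the integers $j\ge0$.

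*Proof.* The first assertions are immediate. For $S\subseteq\mathbb Z_K$, the function $H(c\mid x_{S^c})=H(c,x_{S^c})-t|S^c|$ is monotone and submodular. These two properties together survive reduction modulo $K$ and averaging, which gives (a).

If $S$ consists of interference at $R_k$, then $c$ and the messages outside $S\cup\{k\}$ determine $x_k$. Hence $H(c\mid x_{(S\cup\{k\})^c})=t+H(c\mid x_{S^c})$, which gives (b).

The increment in (c) from $j$ to $j+1$ equals $f(S\mid S+[-j-1:-1])$. It is nonincreasing by (a). ∎

**Definition 1.** A pair $(e,\rho)$ is *forced* if $f([0:e]\mid S)\ge\rho$ for every $S\subseteq\bigcap_{k=0}^e(k+\mathcal I)$.

The pair $(0,1)$ is forced by (b). Taking $S=\emptyset$ shows that $\theta\ge\rho$ for every forced pair.

**Lemma 2.** Suppose that $(e,\rho)$ is forced and that $\mathcal I$ contains $[s:d]$ or $[-d:-s]$, where $s\ge1$ and $d-s\ge2e$. Then $\big(d,\ \rho\,\frac{s+d}{s+e}\big)$ is forced.

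*Proof.* Reflecting both $\mathcal I$ and $f$ preserves forced pairs, so assume $[-d:-s]\subseteq\mathcal I$. Let $S\subseteq\bigcap_{k=0}^d(k+\mathcal I)$. For $j\in[0:d]$ put

$$
S_j=S+[0:\max(0,j-e)],\qquad \alpha_j=f(\{j\}\mid[0:j-1]\cup S_j).
$$

The chain rule, (a) and the hypothesis give

$$
f([0:d]\mid S)\ge\sum_{j=0}^d\alpha_j,\qquad \sum_{j=0}^e\alpha_j=f([0:e]\mid S)\ge\rho. \tag{2}
$$

For $j\ge e$, translating $[0:j-1]\cup S_j$ by one gives a subset of $[0:j]\cup S_{j+1}$. Hence $\alpha_e\ge\alpha_{e+1}\ge\dots\ge\alpha_d$.

Let $v=d-e-s$, so that $v\ge e$. For $k\in[d-e:d]$ we have $[0:v]\subseteq[k-d:k-s]\subseteq k+\mathcal I$. We also have $S_d\subseteq k+\mathcal I$, because $k-u\in[0:d]$ for all $u\in[0:d-e]$. The hypothesis, translated by $d-e$, now yields

$$
\sum_{j=v+1}^d\alpha_j\ \ge\ f([v+1:d]\mid[0:v]\cup S_d)\ \ge\ f([d-e:d]\mid[0:v]\cup S_d)\ \ge\ \rho.
$$

These are the $s+e$ smallest terms among $\alpha_{e+1},\dots,\alpha_d$. Therefore $\sum_{j=e+1}^d\alpha_j\ge\rho(d-e)/(s+e)$. Together with (2), this proves the lemma. ∎

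**Theorem 1.** Every SUICP(GCI) satisfies $\beta\ge\beta^*$.

*Proof.* Put $s_i=m_i+1$, $d_1=m_1+U$ and $d_2=m_2+D$. Lemma 2, applied to $(0,1)$ and the first band, shows that $(d_1,n/s_1)$ is forced. Note that $n/s_1=1+d_1/s_1$. By concavity,

$$
f([0:j])\ge1+j/s_1\qquad(0\le j\le d_1). \tag{3}
$$

In the wide case, $d_2-s_2=D-1>2d_1$. Since $s_2+d_2=N$ and $s_2+d_1=L$, a second application of Lemma 2 gives $\theta\ge nN/(s_1L)$.

In the narrow case, take $e=0$ if $D-1\le d_1$, and $e=d_1$ otherwise. Then $(e,1+e/s_1)$ is forced and $0\le D-1-e\le d_1$. The set $S=[e+s_2:d_2]$ lies in $k+\mathcal I$ for every $k\in[0:e]$. By (3),

$$
\theta\ge f([0:e]\mid S)+f(S)\ge2+\frac{D-1}{s_1}=\frac{D+2m_1+1}{s_1}.
$$

Since also $\theta\ge n/s_1$, we obtain $\theta\ge\nu/s_1$. ∎

## III. Asymptotically Optimal Vector Linear Index Codes for SUICP(GCI)

We first remove the shorter guard by the sliding-window alignment of [4], which appears in [7] as the use of extended message symbols. In this section and the next, let

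$$
\mathcal I^+=\mathcal I+[-m_1:m_1]=[1-n:-1]\cup[s:d],
$$

where $s=m_2-m_1+1$ and $d=D+m_1+m_2$. Then $N=s+d$ and $L=n+s-1$.

**Lemma 3.** A linear code of rate $\theta$ for $\mathcal I^+$ gives a linear code of rate $\theta/(m_1+1)$ for $\mathcal I$, with the same period.

*Proof.* Let $V'_k=[V_k\ \cdots\ V_{k+m_1}]$, and stack $Z_k,\dots,Z_{k+m_1}$ to form $Z'_k$. The $(u,v)$ block of $Z'_kV'_{k+j}$ is $Z_{k+u}V_{k+j+v}$. It vanishes for $j\in\mathcal I$, since then $j+v-u\in\mathcal I^+$. As $[-m_1:-1]\subseteq\mathcal I^+$, the matrix $Z'_kV'_k$ is block triangular with invertible diagonal blocks. ∎

**Theorem 2.** For every SUICP(GCI), linear codes over $\mathbb F$ achieve the rate $\beta^*K/(K-\delta)$. They achieve $\beta^*$ if the problem is narrow and $\gcd(K,p)\ge\nu$, or if it is wide and $NL$ divides $K$.

*Proof.* We begin with codes for $\mathcal I^+$.

*Narrow case.* We have $\mathcal I^+\subseteq[1-\nu:-1]+\{0,p\}$. Let $g\ge\nu$ be a divisor of $p$, for instance $p$ itself. Take $V_k=a_k$ from the $g\times\nu$ AIR matrix. All interference at $k$ lies in the span of $a_{k-\nu+1},\dots,a_{k-1}$, which does not contain $a_k$. This code has rate $\nu$ and period $g$.

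*Wide case.* Here $d\ge2n$, so $N-L=d-n+1>n$. Use the $L\times n$ AIR matrix. At first serve only the positions $qN+i$ with $q\in\mathbb Z$ and $i\in[0:L-1]$, and set

$$
V_{qN+i}=a_{i+q(s-1)}.
$$

Changing $q$ only rotates the rows, so it suffices to check a receiver $i$ with $q=0$. Its served interferers are of three kinds.

- Positions $j\in[i-n+1:i-1]$ with $j\ge0$. These have vector $a_j$.
- Positions $j\in[i+s:L-1]$. These have vector $a_{j-L}$, and $i-n+1\le j-L\le-1$.
- Positions $N+j$ with $0\le j\le i-s$. These have vector $a_{j+s-1}$, and $i-n+1\le j+s-1\le i-1$.

Every interfering vector is thus among $a_{i-n+1},\dots,a_{i-1}$, and the receiver decodes. Now take the direct sum of the $N$ translates of this scheme by $0,\dots,N-1$. Each position is served $L$ times, so the resulting code has rate $nN/L$ and period $NL$.

By Lemma 3, in both cases there is a code of rate $\beta^*$ for $\mathcal I$ with the stated period. This proves the second assertion.

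For arbitrary $K$, use such a code only for $x_0,\dots,x_{K-\delta-1}$. No interference among these messages wraps around the cycle. The direct sum of the $K$ cyclic shifts serves each message $K-\delta$ times, and so has rate $\beta^*K/(K-\delta)$. ∎

**Corollary 1.** For fixed $U,D,m_1,m_2$, we have $\lim_{K\to\infty}\beta=\beta^*$. In the narrow case, enlarging the longer guard does not change this limit. In the wide case the limit decreases strictly with $m_2$ and tends to $2n/(m_1+1)$.

*Proof.* Combine Theorems 1 and 2 with the identity $N/L=2+(D-2U-2m_1-1)/L$. ∎

**Example 1.** Let $K=21$ and $(U,D,m_1,m_2)=(1,4,0,1)$, so that $\mathcal I=\{-1,2,3,4,5\}$. Then $n=2$, $N=7$ and $L=3$. The symbols

$$
c_0=x_0+x_2+x_8+x_9+x_{14}+x_{15},\qquad c_1=x_1+x_2+x_7+x_8+x_{14}+x_{16}
$$

serve nine receivers as follows.

| Receivers | Symbol used |
|---|---|
| $R_0,R_9,R_{15}$ | $c_0-c_1$ |
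| $R_1,R_7,R_{16}$ | $c_1$ |
| $R_2,R_8,R_{14}$ | $c_0$ |

Seven shifts deliver three symbols to every receiver in $14$ transmissions. By Theorem 1, $\beta=14/3$.

## IV. Capacity of SUICP(GCI) for Finite $K$

### A. Bands of different widths

To remove the divisibility conditions of Theorem 2, we generate the code by a recurrence and choose its coefficients so that it closes after exactly $K$ steps. Recurrences whose solutions are all periodic up to sign are studied in [10]. Here we must also prescribe all but two of the coefficients. The first step of the proof is a standard argument on algebraic groups [11, §2.2].

**Lemma 4.** Let $r\ge2$, and let $A(T)=\sum_{u=0}^{r-2}A_uT^u$ be a $b\times b$ matrix polynomial over $\overline{\mathbb F}$ with $A_0$ invertible. For every $K\ge2b^2r^3$ there is a $K$-periodic sequence of $br\times b$ matrices $Y_j$ such that

$$
Y_{j+r}=\Big(\sum_uY_{j+u}A_u\Big)C_j+Y_{j+r-1}B_j \tag{4}
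$$

for some $b\times b$ matrices $B_j$ and invertible $C_j$. Every $X_j=[Y_j\ \cdots\ Y_{j+r-1}]$ is invertible, and $X_0=I$.

*Proof.* Equation (4) says that $X_{j+1}=X_j\Gamma(B_j,C_j)$ for an invertible block companion matrix $\Gamma(B_j,C_j)$. Let $\Omega_k(A)\subseteq GL_{br}$ be the set of products of $k$ such matrices. It suffices to show that $I\in\Omega_K(A)$. Each $\Omega_k(A)$ is the image of an irreducible variety, so it is constructible and its Zariski closure is irreducible. Put $\kappa=b^2r^3$.

*Step 1: $\Omega_\kappa(A)$ is dense if $A$ is constant.* Absorb $A_0$ into $C_j$. Taking all $B_j=0$ shows that $\Omega_r$ contains every invertible block diagonal matrix. Taking all $C_j=I$ and just one $B_j$ nonzero gives every operation that adds to a block column a multiple of its cyclic predecessor. These matrices are closed under inversion. They generate $GL_{br}$, because repeated commutators give all elementary block operations.

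Since $I\in\Omega_r$, the closures of $\Omega_{ir}$, $i\ge0$, form an increasing chain. If two successive closures agree, that closure is stable under right multiplication by $\Omega_r$ and is therefore the whole group. Until then the dimension increases at every step. Hence $i=b^2r^2$ suffices.

*Step 2: $\Omega_\kappa(A)$ is dense for every $A$.* For $\tau\ne0$, let $\Delta=\operatorname{diag}(I,\tau I,\dots,\tau^{r-1}I)$. The substitution $Y_j\mapsto\tau^{-j}Y_j$ in (4) shows that

$$
\Omega_\kappa(A(\tau T))=\tau^{-\kappa}\Delta\,\Omega_\kappa(A)\,\Delta^{-1}.
$$

Suppose that a nonzero polynomial $\Phi$ vanishes on $\Omega_\kappa(A)$. Multiply $\Phi(\tau^\kappa\Delta^{-1}X\Delta)$ by an integer power of $\tau$ to obtain a polynomial $\Psi(\tau,X)$ with $\Psi(0,\cdot)\ne0$.

For fixed $B_j,C_j$, the product $X(\tau)$ of the $\kappa$ companion matrices for $A(\tau T)$ is polynomial in $\tau$. We have $\Psi(\tau,X(\tau))=0$ for all $\tau\ne0$, and hence also for $\tau=0$. So $\Psi(0,\cdot)$ vanishes on $\Omega_\kappa(A_0)$, contrary to Step 1.

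*Step 3: closing the sequence.* As $K\ge2\kappa$, the set $\Omega_{K-\kappa}$ contains a translate of $\Omega_\kappa$. Thus $\Omega_\kappa^{-1}$ and $\Omega_{K-\kappa}$ are dense constructible subsets of the irreducible variety $GL_{br}$. They intersect, and so $I\in\Omega_\kappa\Omega_{K-\kappa}=\Omega_K$. ∎

**Lemma 5.** In Lemma 4, expand $A(T)^{-1}=\sum_eG_eT^e$ as a power series, with $G_e=0$ for $e<0$. There are $K$-periodic $b\times br$ matrices $W_j$ such that

$$
W_jY_{j-e}=G_e\qquad(1-r\le e\le r-2). \tag{5}
$$

*Proof.* Define $W_j$ by $W_jX_j=[A_0^{-1}\ 0\ \cdots\ 0]$. This gives (5) for $e\le0$. For $1\le e\le r-2$, the matrix $W_j$ annihilates $Y_{j-e+r-1}$ and $Y_{j-e+r}$. Equation (4) then gives $\sum_uW_jY_{j-e+u}A_u=0$. Since also $\sum_uG_{e-u}A_u=0$, induction on $e$ proves (5). ∎

**Theorem 3.** Let $U\ne D$. Suppose that $K\ge2p^3$ in the narrow case, or that $K\ge2n^2N^3$ in the wide case. Then $\beta=\beta^*$, and a linear code over $\mathbb F$ attains this rate.

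*Proof.* By Theorem 1 and Lemma 3, it suffices to construct a $K$-periodic code of rate $(m_1+1)\beta^*$ for $\mathcal I^+$.

*Narrow case.* The bands of $\mathcal I^+$ have different widths. After a reflection if necessary, the pattern is $[-d'':-s'']\cup[s':d']$, where

$$
d''-s''<d'-s'=\nu-2,\qquad d'+s''=p.
$$

Apply Lemma 4 with $b=1$, $A=1$ and $r=p$. Then $Y_j$ lies in the span of $Y_{j+p-1}$ and $Y_{j+p}$. For $j\in[-d'':-s'']$, both $j+p-1$ and $j+p$ lie in $[s':d']$. So all interference at $k$ lies in the span of $Y_{k+s'},\dots,Y_{k+d'}$.

Since $d'<p$, these vectors and $Y_k$ are independent. Let $E_k$ be their $\nu$-dimensional span. As $\overline{\mathbb F}$ is infinite, some linear map $\pi:\overline{\mathbb F}^{\,p}\to\overline{\mathbb F}^{\,\nu}$ is injective on all of $E_0,\dots,E_{K-1}$. The vectors $V_k=\pi Y_k$ form a code of rate $\nu$.

*Wide case.* Take the $L\times n$ AIR matrix. Choose row vectors $z_i$ with $z_ia_i=1$ that annihilate $a_{i-n+1},\dots,a_{i-1}$. Define

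$$
M(T)=\big(z_ia_j\,T^{s-1+i-j}\big)_{0\le i,j<L}.
$$

An entry can be nonzero only if $0\le j-i\le s-1$ or $i-j\ge n$. Hence $M$ is a polynomial, and its coefficients satisfy

$$
M_{s-1}=I,\qquad M_{s-1-j}=0\quad(j\in\mathcal I^+). \tag{6}
$$

Its rank over $\overline{\mathbb F}(T)$ is at most $n$, since it is obtained by scaling the rows and columns of $(z_ia_j)$.

Let $P(T)$ consist of the first $n$ rows of $M$, let $Q(T)$ consist of the last $n$ columns, and let $A(T)$ be their intersection. None of these contains an entry with $i-j\ge n$, so each has degree at most $s-1$.

The matrix $A(0)$ is diagonal, with entries $z_ia_{i+s-1}=z_ia_{i-n}$. These are nonzero because $a_{i-n},\dots,a_{i-1}$ is a basis and $z_i\ne0$. Thus $A$ is invertible as a power series, and the rank bound implies

$$
M=QA^{-1}P.
$$

Apply Lemmas 4 and 5 to this $A$, with $b=n$ and $r=N$. Set

$$
V_k=\sum_{v=0}^{s-1}Y_{k+v}P_v,\qquad Z_k=\sum_{u=0}^{s-1}Q_uW_{k+s-1-u}.
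$$

For $j\in[1-n:d]$, each index $s-1-j-u-v$ lies in $[1-N:L-1]\subseteq[1-N:N-2]$. By (5),

$$
Z_kV_{k+j}=\sum_{u,v}Q_uG_{s-1-j-u-v}P_v=M_{s-1-j}.
$$

By (6), this is a code for $\mathcal I^+$. Each $V_k$ has size $nN\times L$, so the rate is $nN/L$. ∎

### B. Bands of equal width

For equal widths of at least two, the divisibility condition in Theorem 2 cannot be removed.

**Theorem 4.** Let $U=D\ge2$ and $g=\gcd(K,p)$. If $g\ge\nu$, then $\beta=\beta^*$. Otherwise

$$
\frac{g}{K-g}\cdot\frac{D-1}{(m_1+1)(D+m_1-1)}\ \le\ \beta-\beta^*\ \le\ \frac{\delta\beta^*}{K-\delta}.
$$

*Proof.* In view of Theorem 2, only the lower bound remains. Take a code of rate $\beta^*+\varepsilon$, and use the notation of Section II. Put $w=D-1$ and $S=[0:w]$. Then $d_1=w+s_1$, $\nu=d_1+s_1$ and $\beta^*=1+d_1/s_1$.

We have $S\cup(S+p)=d_1+\mathcal I$. Lemma 1(b) and (3) therefore give

$$
f(S\cup(S+p))\le\beta^*-1+\varepsilon,\qquad f(S)\ge\beta^*-1.
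$$

Thus $f(S+p\mid S)\le\varepsilon$. Define $\phi(j)=f([0:j]+g\mathbb Z)$. Modulo $K$, the set $S+g\mathbb Z$ is the union of the $K/g\ge2$ translates $S+ip$, $0\le i<K/g$. Adding these one at a time gives

$$
\phi(w)\le\beta^*-1+(K/g-1)\varepsilon. \tag{7}
$$

Suppose that $g<\nu$. Then $d_1$ is congruent modulo $g$ to a point of $[1-s_1:w]$. If $g\le d_1$, this holds because the interval has $d_1$ points. If $g>d_1$, the point $d_1-g$ serves. Consequently

$$
\phi(d_1-1)\ge f(S\cup\{d_1\})=f(S)+1\ge\beta^*.
$$

Now $\phi(0)\ge1$, the function $\phi$ is concave by Lemma 1(c), and $1\le w\le d_1-1$. Hence

$$
\phi(w)\ge1+\frac{w}{d_1-1}\cdot\frac{d_1}{s_1}=\beta^*-1+\frac{w}{s_1(d_1-1)}.
$$

Comparison with (7) gives the stated bound on $\varepsilon$. ∎

**Note 1.** For equal guards and $U=D\ge2$, Theorem 4 shows that the sufficient condition of [7] is also necessary.

## V. Capacity with Several Bands of Interference

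The rate in the wide case has one factor for each band. We now show that this persists for any number of bands at well separated scales.

**Definition 2.** An *$\ell$-local code of density $b/t$* for $\mathcal I$ is a pair of matrix polynomials $P(T)$ and $Q(T)$, of sizes $b\times t$ and $t\times b$ and of degree less than $\ell$, such that $Q(T^{-1})P(T)$ has constant term $I$ and no term $T^j$ with $j\in\mathcal I$.

Replacing $P$ and $Q$ by $T^{\ell-1}P(T^{-1})$ and $T^{\ell-1}Q(T^{-1})$ gives such a code for $-\mathcal I$.

**Lemma 6.** If $r\ge2$ and $\ell>2r^3$, then the pattern $[2-r:r-1]\setminus\{0\}$ has an $\ell$-local code of density $r/(\ell+r-1)$.

*Proof.* Put $t=\ell+r-1$. Apply Lemmas 4 and 5 with $b=1$, $A=1$ and period $\ell-1$. For $v\in[0:r-1]$, both $Y_v$ and $Y_{v+\ell-1}$ equal the standard basis vector $\mathbf e_v$. Keep only the indices in $[0:t-1]$, and replace $W_{t-1}$ by $\mathbf e_{r-1}^{\mathsf T}$. On these indices we still have $W_iY_i=1$, and $W_iY_j=0$ whenever $0\ne j-i\in[2-r:r-1]$.

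The $v$th coordinates $Y_j(v)$ and $W_j(v)$ vanish unless $j\in[v:v+\ell-1]$. Indeed, outside this interval $Y_j$ is a different standard basis vector. For $j<v$ we have $W_j(v)=W_jY_v=0$. For $v+\ell-1<j<t-1$ we have $W_j(v)=W_jY_{v+\ell-1}=0$. The replacement takes care of $j=t-1$.

It follows that

$$
P(T)_{vj}=Y_j(v)T^{j-v},\qquad Q(T)_{iv}=W_i(v)T^{i-v}
$$

define polynomials of degree less than $\ell$. The $(i,j)$ entry of $Q(T^{-1})P(T)$ is $W_iY_jT^{j-i}$, as required. ∎

**Theorem 5.** Let $\mathcal I=\mathcal B_1\cup\dots\cup\mathcal B_J$, where each $\mathcal B_i$ is either $[s_i:d_i]$ or $[-d_i:-s_i]$, with $s_i\ge1$. Put $d_0=0$ and $N_i=s_i+d_i$. If $d_i-s_i\ge2d_{i-1}$ for all $i$, then for every $K$,

$$
\beta\ \ge\ \prod_{i=1}^J\frac{s_i+d_i}{s_i+d_{i-1}}.
$$

If also $s_{i+1}\ge s_i+2N_i^3$ for all $i<J$, and $K\ge2N_J^3$, then equality holds and is attained by a linear code over $\mathbb F$.

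*Proof.* The lower bound follows by applying Lemma 2 to the bands in order.

For the construction, let $\rho_i$ be the product of the first $i$ factors. We show by induction that $\mathcal B_1\cup\dots\cup\mathcal B_{i-1}$ has an $s_i$-local code $(P,Q)$ of density $\rho_i/N_i$. For $i=1$ the pattern is empty. The choice $P=Q^{\mathsf T}=(1,T,\dots,T^{s_1-1})$ has density $1/s_1$, as required.

Given the code for $i$, reflect if necessary so that $\mathcal B_i=[s_i:d_i]$. The exponents of $M(T)=Q(T^{-1})P(T)$ lie in $[1-s_i:s_i-1]$. Hence $M_j=0$ on $\mathcal B_i$ as well as on the earlier bands. All these bands lie in $[1-d_i:d_i]$, and

$$
[1-d_i:d_i]+[1-s_i:s_i-1]=[2-N_i:N_i-1]. \tag{8}
$$

If $i<J$, take $(P',Q')$ from Lemma 6 with $r=N_i$ and $\ell=s_{i+1}-s_i+1$, and let $M'(T)=Q'(T^{-1})P'(T)$. The polynomials $P\otimes P'$ and $Q\otimes Q'$ have degree less than $s_{i+1}$. By (8), the coefficient of $T^j$ in $M\otimes M'$ is $M_j\otimes I$ for every $j\in[1-d_i:d_i]$. They therefore form an $s_{i+1}$-local code for the first $i$ bands, of density

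$$
\frac{\rho_i}{N_i}\cdot\frac{N_i}{s_{i+1}+d_i}=\frac{\rho_{i+1}}{N_{i+1}}.
$$

This completes the induction.

For $i=J$, apply Lemmas 4 and 5 with $b=1$, $A=1$, $r=N_J$ and period $K$. Set

$$
V_k=\sum_vP_v\otimes Y_{k-v},\qquad Z_k=\sum_uQ_u\otimes W_{k-u}.
$$

By (5) and (8), $Z_kV_{k+j}=\sum_uQ_uP_{u+j}=M_j$ for $j\in[1-d_J:d_J]$. This is a $K$-periodic code for $\mathcal I$. Its rate is $N_J$ times the density of $(P,Q)$, which gives $\rho_J$. ∎

**Example 2.** For $\mathcal I=\{1\}\cup[18:40]$, the two bands separately have limiting rates $2$ and $58/18$. Together they have $\beta=2\cdot58/19$ for every $K\ge2\cdot58^3$.

## VI. Conclusion

We determined the limiting broadcast rate for two bands of consecutive interference on opposite sides of the wanted message, with arbitrary widths and guards. The longer guard affects this limit only when $D>2U+2m_1+1$. For different widths the limit is attained for all large $K$, and for equal widths of at least two we characterized the values of $K$ that attain it. For sufficiently wide and well separated bands and large $K$, the rate is a product with one factor per band.

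We have not tried to optimize the thresholds on $K$. Our results do not give the exact rate in general below those thresholds, or for equal widths when the gcd condition fails. It also remains open how far the separation assumed in Theorem 5 can be reduced.
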